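# The price of symmetry for robust pilot estimators of covariance matrices

Claude

*Autonomous unpublished manuscript*

## Summary

Sparse precision matrix estimation calls for a pilot covariance estimator whose error stays small, entry by entry, after multiplication by an unknown matrix. Pilots are usually taken to be symmetric. We show that with heavy-tailed data this restriction costs a polynomial factor. Suppose that the multiplier has spectral norm at most one and matrix $\ell_1$-norm at most $M$, and that one-dimensional projections of the data have bounded fourth moments. In sufficiently high dimension, the minimax error is of order $M^{2/3}\{(\log p)/n\}^{1/2}$ over all estimators and $(M/\log M)\{(\log p)/n\}^{1/2}$ over symmetric ones. We also find both rates for every higher moment order. Symmetric pilots computed one pair of variables at a time, such as the Huber and median-of-means pilots, lose the full factor $M$, even when the multiplier is the true precision matrix.

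*Some key words*: Heavy tail; Minimax rate; Pilot estimator; Precision matrix; Symmetry; Truncation.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent copies of a centred vector $X\in\mathbb R^p$ with covariance matrix $\Sigma^*$ and precision matrix $\Omega^*$, and write $\Delta=(\log p)/n$. Constrained $\ell_1$-minimization (Cai et al., 2011, 2016) estimates $\Omega^*$ from a pilot $\tilde\Sigma$. Its error is governed by

$$
\|\tilde\Sigma\Omega^*-I_p\|_{\max}=\|(\tilde\Sigma-\Sigma^*)\Omega^*\|_{\max}. \tag{1}
$$

For well-conditioned Gaussian data, the sample covariance matrix makes (1) of order $\Delta^{1/2}$, whatever the size of the maximum absolute column sum $\|\Omega^*\|_1$.

Avella-Medina et al. (2018) isolate this bound as their Condition 3. Their robust pilots have entrywise error of order $\Delta^{1/2}$, which gives only $\|\Omega^*\|_1\Delta^{1/2}$ in (1). To remove the extra factor, they introduce a hypothesis on the truncated population covariance matrix. The later analyses of Ke et al. (2019) and Wu et al. (2021) also pass through an entrywise bound.

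All these pilots are symmetric. For a convex loss that is invariant under transposition, symmetrizing an estimator does no harm. But (1) treats rows and columns differently, so we ask whether a pilot should be symmetric at all. We answer this by finding the minimax rates with and without the restriction.

Under moment assumptions like ours, optimal spectral norm bounds are known (Mendelson & Zhivotovskiy, 2020; Abdalla & Zhivotovskiy, 2022; Oliveira & Rico, 2022), as are direction-dependent bounds for means (Lugosi & Mendelson, 2020). These hold in all directions simultaneously. They contain a trace term, which makes them uninformative for well-conditioned $\Sigma^*$ when $p>n$. Our estimators build on the truncation of individual variables used by Fan et al. (2021). Closest in spirit to our lower bounds is the result of Chen & Cherapanamjeri (2023) that affine equivariance has a cost in robust mean estimation. We know of no earlier result on the cost of symmetry.

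## 2. Main results

### 2·1. *Minimax rates*

Fix $r\geqslant4$. Let $\mathcal P_r$ be the class of centred laws on $\mathbb R^p$ with $E|v^{\mathrm T}X|^r\leqslant1$ for every unit vector $v$, and let

$$
\mathcal W_M=\{W\in\mathbb R^{p\times p}:\ \|W\|_2\leqslant1,\ \|W\|_1\leqslant M\}.
$$

Throughout, $p\geqslant8$, $M\geqslant3$ and $M^2\Delta\leqslant1$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $r$.

An estimator has *accuracy* $\rho$ if, for every law in $\mathcal P_r$ and every $W\in\mathcal W_M$,

$$
\mathrm{pr}\{\|(\tilde\Sigma-\Sigma^*)W\|_{\max}>\rho\}\leqslant p^{-1}. \tag{2}
$$

It may depend on $M$ and $r$ but not on $W$. Taking $W=\Omega^*/\|\Omega^*\|_2$ gives a bound on (1). Let $\rho_{\rm all}$ and $\rho_{\rm sym}$ be the infima of the accuracies of all estimators and of symmetric estimators, respectively.

**Theorem 1.** *Suppose that*

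$$
\log p\geqslant(\log M)^{2\log\log M}. \tag{3}
$$

*Then*

$$
\rho_{\rm all}\asymp\Delta^{1/2}+M^{(r-2)/(r-1)}\Delta^{1-2/r},\qquad
\rho_{\rm sym}\asymp
\begin{cases}
(M/\log M)\,\Delta^{1/2}, & r=4,\\
\Delta^{1/2}+M\Delta^{1-2/r}, & r>4.
\end{cases}
$$

*The upper bounds do not require* (3)*. The lower bounds use only laws with $\lambda_{\min}(\Sigma^*)\geqslant c$.*

If $\log p\geqslant n^{\eta}$ for a fixed $\eta>0$ and $n$ is large, then (3) holds for every admissible $M$. For $r=4$ and $M=\Delta^{-1/2}$, the best estimator converges at rate $\Delta^{1/6}$, while the best symmetric estimator converges at rate $1/\log(1/\Delta)$.

### 2·2. *Estimators attaining the rates*

Write $\psi_a(x)=\mathrm{sgn}(x)\min(|x|,a)$ and $b=\Delta^{-1/r}$. The first estimator truncates the row variable and the column variable at different levels:

$$
\tilde\sigma^{(a)}_{uv}=\frac1n\sum_{i=1}^n\psi_a(X_{iu})\psi_b(X_{iv}). \tag{4}
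$$

**Proposition 1.** *With $a=bM^{-1/(r-1)}$, estimator* (4) *has accuracy $C\{\Delta^{1/2}+M^{(r-2)/(r-1)}\Delta^{1-2/r}\}$. With $a=b$, it is positive semidefinite and has accuracy $C(\Delta^{1/2}+M\Delta^{1-2/r})$.*

For $r=4$, let $\chi(x)$ equal one for $|x|\leqslant bM^{-1/3}$, equal zero for $|x|\geqslant bM^{-1/6}$, and be linear in $\log|x|$ in between. Define

$$
A_{uv}=\frac1n\sum_{i=1}^nX_{iu}\chi(X_{iu})\psi_b(X_{iv}),\qquad
\|H\|_{(M)}=\sup_{W\in\mathcal W_M}\|HW\|_{\max}.
$$

**Proposition 2.** *For $r=4$, a symmetric matrix nearest to $A$ in the norm $\|\cdot\|_{(M)}$ has accuracy $C(M/\log M)\Delta^{1/2}$.*

By duality, $\|H\|_{(M)}$ is the maximum over rows $h$ of $\min_g(\|g\|_2+M\|h-g\|_\infty)$. The projection is therefore a second-order cone program.

### 2·3. *Pairwise pilots and the true precision matrix*

Call an estimator *pairwise* if each $\tilde\sigma_{uv}$ is a function of $(X_{iu},X_{iv})_{i\leqslant n}$ alone; the function may depend on $(u,v)$. The rank-based, Huber and median-of-means pilots of Avella-Medina et al. (2018) are symmetric and pairwise. For this class we can bound (1) itself from below, in polynomial dimension.

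**Theorem 2.** *Let $M\geqslant C$ and $p\geqslant M^C$. For every symmetric pairwise estimator there is a law in $\mathcal P_r$, with $\lambda_{\min}(\Sigma^*)\geqslant c$ and at most $2M^2+1$ nonzero entries in each column of $\Omega^*$, such that*

$$
\mathrm{pr}\big(\|\tilde\Sigma\Omega^*-I_p\|_{\max}\geqslant cM\Delta^{1-2/r}\big)\geqslant1-\exp(-p^{1/4}).
$$

These laws have $\|\Omega^*\|_1\leqslant CM$. By Proposition 1, the asymmetric pairwise estimator (4) replaces the factor $M$ by $M^{2/3}$ on all of them when $r=4$.

## 3. Proofs

### 3·1. *Upper bounds*

*Proof of Proposition* 1. Both accuracy bounds follow from the next lemma with $\phi=\psi_a$ and $a_1=a_2=a$. For $a=b$ the estimator is a Gram matrix. □

**Lemma 1.** *Suppose that $\phi(x)$ lies between $0$ and $x$, that $\phi(x)=x$ for $|x|\leqslant a_1$, and that $|\phi|\leqslant a_2$. Put $A_{uv}=n^{-1}\sum_i\phi(X_{iu})\psi_b(X_{iv})$ and $h=Ma_2b^{1-r}$. Then*

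$$
\|E(A)-\Sigma^*\|_{(M)}\leqslant a_1^{2-r}+h.
$$

*For each $W\in\mathcal W_M$, with probability at least $1-1/(2p)$,*

$$
\|\{A-E(A)\}W\|_{\max}\leqslant C(\Delta^{1/2}+h).
$$

*Proof.* Let $w$ be a column of $W$. Apply $\psi_b$ coordinatewise, and set $Y=w^{\mathrm T}\{X-\psi_b(X)\}$ and $V=\phi(X_u)w^{\mathrm T}\psi_b(X)$. We have $E|Y|\leqslant Mb^{1-r}$, so Hölder's inequality gives

$$
|E(V)-E(X_uw^{\mathrm T}X)|\leqslant a_1^{2-r}E(|X_u|^{r-1}|w^{\mathrm T}X|)+a_2E|Y|\leqslant a_1^{2-r}+h.
$$

Next, $|V|\leqslant Ma_2b=h/\Delta$. Since $|w^{\mathrm T}\psi_b(X)|\leqslant|w^{\mathrm T}X|+\min(|Y|,Mb)$,

$$
E(V^2)\leqslant2E\{X_u^2(w^{\mathrm T}X)^2\}+2a_2^2Mb\,E|Y|\leqslant2+2h^2/\Delta.
$$

Bernstein's inequality and a union bound over the $p^2$ entries finish the proof. □

*Proof of Proposition* 2. Lemma 1 applies with $a_1=bM^{-1/3}$ and $a_2=bM^{-1/6}$, and both of its bounds are at most $CM^{5/6}\Delta^{1/2}$.

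The entry $A_{uv}-A_{vu}$ is an average of terms $xy\{\chi(x)-\chi(y)\}$, where $x=\psi_b(X_{iu})$ and $y=\psi_b(X_{iv})$. For $xy\ne0$,

$$
|xy\{\chi(x)-\chi(y)\}|\leqslant\frac{6|xy|\,\big|\log|x/y|\big|}{\log M}\leqslant\frac{3\max(x^2,y^2)}{\log M}.
$$

These terms have second moment at most $18/(\log M)^2$ and are bounded by $3\Delta^{-1/2}/\log M$. Put $N=A-E(A)$. By Bernstein's inequality, with probability at least $1-1/(2p)$,

$$
\|N-N^{\mathrm T}\|_{\max}\leqslant C\Delta^{1/2}/\log M.
$$

The matrix $\Sigma^*+(N+N^{\mathrm T})/2$ is symmetric. On this event, the nearest symmetric matrix $\tilde\Sigma$ therefore satisfies

$$
\|\tilde\Sigma-A\|_{(M)}\leqslant\|E(A)-\Sigma^*\|_{(M)}+\tfrac12M\|N-N^{\mathrm T}\|_{\max}\leqslant C(M/\log M)\Delta^{1/2}.
$$

Add the bound on $\|(A-\Sigma^*)W\|_{\max}$ from Lemma 1. □

### 3·2. *Lower bounds*

*Proof of Theorem* 1. Propositions 1 and 2 give the upper bounds.

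For the term $\Delta^{1/2}$ in the lower bounds, compare $N\{0,I_p/(2r)\}$ with the law obtained by multiplying its first variance by $1+\Delta^{1/2}$. The Kullback–Leibler divergence of the second sample from the first is at most $(\log p)/4$. The two error probabilities of any test thus sum to at least $p^{-1/4}/2>2/p$ (Tsybakov, 2009, Lemma 2.6), and $\rho_{\rm all}\geqslant c\Delta^{1/2}$. This settles bounded $M$. By monotonicity, we may now take $M$ to be a sufficiently large integer.

We will index covariance entries by the edges of a regular bipartite graph. Accuracy will force the estimated entries to have one average around even vertices and another around odd vertices. That is impossible, because each edge has one end of each kind. The alternating sum used to arrange this is a finite version of the failure of Fubini's theorem behind the two-envelope paradox (Nalebuff, 1989).

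*Step* 1*: the graph.* Put $s=M^2$. Let $R$ be the least even integer with $R\geqslant r$, and let $J=2^d$ be the power of two in $[32\log M,64\log M)$. The weight of a binary string is its number of ones. The next lemma adapts the short code of Barak et al. (2015), using a standard construction of limited independence (Alon et al., 1986).

**Lemma 2.** *Let $D=R\lceil\log_2s\rceil$. There is an $s$-regular bipartite graph on at most $2^{(D+1)^d}$ vertices, with parts called even and odd, and there are random labels $y_t\in\{0,1\}^J$, such that for every vertex $t$:*

(i) *$y_t$ is uniform on the strings whose weight has the parity of $t$;*

(ii) *the label of each neighbour differs from $y_t$ in exactly one position, and given $y_t$ these $s$ positions are uniform and $R$-wise independent.*

*Proof.* Take distinct elements $\omega_1,\ldots,\omega_s$ of the field of order $2^{\lceil\log_2s\rceil}$. Regard $a_j=(1,\omega_j,\ldots,\omega_j^{R-1})$ as a vector in $\mathbb F_2^D$. Any $R$ of these vectors are linearly independent, by the Vandermonde determinant.

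Index the $J$ positions by $\mathbb F_2^d$. For $\xi\in\mathbb F_2^{d\times D}$, let $G_j(\xi)\in\mathbb F_2^J$ have a single one, in position $\xi a_j$. The vertices are the elements of the $\mathbb F_2$-span of the maps $G_j$, and $t$ is joined to each $t+G_j$.

Coordinate $i$ of $G_j(\xi)$ is $\prod_{k\leqslant d}\{1+i_k+(\xi a_j)_k\}$. This is a polynomial of degree at most $d$ in $a_j$, with coefficients not depending on $j$. Hence the span has dimension at most $(D+1)^d$.

The parity of the weight of $t(\xi)$ does not depend on $\xi$, and defines the bipartition. Set $y_t=y+t(\xi)$, where $\xi$ is uniform and $y$ is an independent uniform string of even weight. Then (i) holds and $y_t$ is independent of $\xi$, which gives (ii). □

The *level* $l(t)$ of a vertex is the weight of its label. The level $l(e)$ of an edge is the smaller level of its two ends. Write

$$
\pi_l=2^{1-J}\binom Jl,\qquad \nu_l=2^{1-J}\binom{J-1}l,\qquad \mathcal L=\{J/4,\ldots,J/2\}.
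$$

A vertex of the appropriate parity has level $l$ with probability $\pi_l$, and an edge has level $l$ with probability $\nu_l\leqslant\pi_l$. Given a label $y_t$ of weight $l$, an edge at $t$ has level $l$ with probability $\nu_l/\pi_l$ and level $l-1$ with probability $\nu_{l-1}/\pi_l$. Direct calculation and Hoeffding's inequality give

$$
\nu_l\geqslant\pi_l/2,\quad \pi_{l\pm1}\leqslant3\pi_l\quad(l\in\mathcal L),\qquad
\sum_{l\leqslant J/4}\pi_l\leqslant2M^{-4}. \tag{5}
$$

*Step* 2*: the parameters.* Let $\lambda=c_1\Delta$, where the constant $c_1\leqslant1$ is fixed in Step 4. Case I below is for arbitrary estimators, case II is for symmetric estimators, and case III is for Theorem 2. Put

$$
\epsilon=K\lambda,\qquad x_l=K\pi_l,\qquad \alpha_l=\min(1,x_l)^{2r},\qquad \gamma_l=\beta\min(1,x_l^{-\theta}),
$$

with the following choices. Outside $\mathcal L$, set $z_l=0$.

| Case | $K$ | $\theta$ | $\beta$ | $\kappa$ | $z_l$ for $l\in\mathcal L$ |
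|---|---|---|---|---|---|
| I | $M^{r/(r-1)}$ | $2/3$ | $1$ | $\epsilon^{-1/r}\lambda^{1-1/r}$ | $\epsilon^{1/r}\kappa/(\lambda x_l\gamma_l)$ |
| II | $M^2$ | $3/4-1/r$ | $J^{-1/2}$ if $r=4$, otherwise $1$ | $\beta^2\lambda^{1-2/r}$ | $\epsilon^{-1/r}+\{\kappa/(\lambda x_l\gamma_l)\}^{1/2}$ |
| III | $M^2$ | $0$ | $1$ | $\lambda^{1-2/r}$ | as in case II |

In every case $M\leqslant K\leqslant M^2$, so $\epsilon\leqslant1$, and $x_{J/4}\leqslant1/M$ by (5).

**Lemma 3.** *The following bounds hold, with $C$ not depending on $c_1$:*

(i) *$\sum_l\epsilon\pi_l\alpha_lz_l^r\leqslant C$, and the term $l=J/4$ is at most $CM^{-r}$;*

(ii) *$M\kappa\epsilon^{2/r-1}\leqslant1$;*

(iii) *$\sum_{l:x_l<1}x_l^{1/2}\leqslant C$ and, in cases* I *and* II*, $\sum_lx_l\gamma_l^2\leqslant C$.*

*Proof.* We first show that, for each fixed $\eta>0$,

$$
\sum_{l=0}^J\min(x_l,x_l^{-1})^\eta\leqslant C_\eta. \tag{6}
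$$

By symmetry it suffices to treat $l\leqslant J/2$. Terms with $x_l>M^{1/2}$ contribute at most $JM^{-\eta/2}$. For the others $\pi_l\leqslant M^{-1/2}$, whereas $\pi_{J/2}\geqslant1/J$. Log-concavity then gives

$$
x_{l+1}/x_l\geqslant(M^{1/2}/J)^{2/J}\geqslant\exp(1/128),
$$

so these terms are dominated by two geometric series.

In (i), the summand $\epsilon^{-1/r}$ of $z_l$ in cases II and III contributes at most $C\pi_l\alpha_l$ to term $l$, which satisfies both claims. Up to a constant, the rest of term $l$ is at most $x_l^r$ if $x_l\leqslant1$. If $x_l>1$, it is at most

$$
x_l^{1-r/3},\qquad \beta^{r/2}x_l^{(4-r)/8},\qquad x_l^{1-r/2}
$$

in the three cases. Apply (6), except in case II with $r=4$, where each of these terms equals $1/J$.

The left side of (ii) is $MK^{1/r-1}=1$ in case I, and at most $MK^{2/r-1}\leqslant1$ otherwise.

Finally, $x_l\gamma_l^2=\beta^2\min(x_l,x_l^{1-2\theta})$. In cases I and II either $\theta>1/2$, or $\theta=1/2$ and $\beta^2=1/J$. Together with (6), this proves (iii). □

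Define

$$
f_l=\sum_{l<j<J/2,\ j\text{ odd}}\pi_j,\qquad
\tau_l=\frac{(-1)^l\kappa f_l}{2\epsilon\nu_l}\quad(J/4\leqslant l<J/2),
$$

and put $\tau_l=0$ otherwise. Both $J/4$ and $J/2$ are even. By symmetry and (5), $f_l\leqslant1/2$, $f_{J/4}\geqslant1/2-2M^{-4}$ and

$$
|\tau_l|\leqslant\kappa/(2\lambda x_l). \tag{7}
$$

Given a label $y_t$ of weight $l$, the mean of $\tau_{l(e)}$ for an edge $e$ at $t$ is

$$
\bar\tau_l=\frac{\nu_{l-1}\tau_{l-1}+\nu_l\tau_l}{\pi_l}=
\begin{cases}
\kappa f_{J/4}/(2\epsilon\pi_{J/4}), & l=J/4,\\
\kappa/(2\epsilon), & l\in\mathcal L\text{ odd},\\
0, & \text{otherwise}.
\end{cases} \tag{8}
$$

Thus the whole mean at an even vertex comes from one rare level, whereas at an odd vertex it is spread over typical levels.

*Step* 3*: the laws.* We arrange the coordinates in groups called *sites*, and attach a star of sites to each vertex $t$.

- In case I, the sites are the edges and one extra site, the hub. The star of $t$ has the hub as centre and the edges at $t$ as leaves.
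- In cases II and III, the sites are the vertices. The star of $t$ has centre $t$, and its leaves are the neighbours of $t$.

The leaves are indexed by the edges $e$ at $t$. The two ends of an edge give the same centre–leaf pair in case I, and the reversed pair in the other cases.

Since $(D+1)^d=(\log M)^{\{1/\log2+o(1)\}\log\log M}$, condition (3) ensures that there are at most $p^{1/2}$ sites. Give each site $B=\lfloor p^{1/2}\rfloor$ coordinates. A site of level $l$ has amplitude $z_l$ and retention probability $\alpha_l$. The hub has amplitude $\epsilon^{-1/r}$ and retention probability one.

An observation is the sum of a signal and independent $N(0,I_p)$ noise. With probability $1-\epsilon$ the signal is zero. Otherwise the observation is *active*, and we draw fresh labels as in Lemma 2. Each signal coordinate in a site is then the site's amplitude times a *mark*, and all other signal coordinates are zero. Under the background law, the marks are independent given the labels. Each is a uniform sign with the site's retention probability, and is zero otherwise.

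Fix a vertex $t$ and a selection $S$ of one coordinate from every site. Write $Z_0$ and $Z_e$ for the amplitudes of the centre and leaves of the star of $t$. *Planting* redraws the selected marks of this star as follows. The central mark $\zeta_0$ is a uniform sign. Given $\zeta_0$ and the labels, the leaf marks $\zeta_e$ are independent signs with means

$$
\zeta_0\,\tau_{l(e)}/(Z_0Z_e), \tag{9}
$$

where $0/0=0$. If $l(e)=l$ and $\tau_l\neq0$, then $Z_0Z_e\geqslant3^{-1/2}\kappa/(\lambda x_l\gamma_l)$ by (5). By (7), the absolute value of (9) is thus at most $\gamma_{l(e)}\leqslant1$.

Under the law $Q_{t,S}$, every active observation is planted. Under $P_{t,S}$, an active observation is planted with probability $\alpha_{l(t)}$. Both laws are centred.

Under $P_{t,S}$, the covariance of the selected centre with each selected leaf is $\sigma_t=\epsilon\sum_l\pi_l\alpha_l\bar\tau_l$, summed over levels with the parity of $t$. Since $\alpha_l=1$ whenever $\pi_l\geqslant1/M$, equation (8) gives

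$$
0\leqslant\sigma_{\rm even}\leqslant\kappa/M,\qquad
\tfrac12\kappa(f_{J/4}-J/M)\leqslant\sigma_{\rm odd}\leqslant\kappa/4.
$$

For large $M$, therefore,

$$
\sigma_{\rm odd}-\sigma_{\rm even}\geqslant\kappa/5. \tag{10}
$$

**Lemma 4.** *Under $P_{t,S}$, $E|v^{\mathrm T}X|^r\leqslant C$ for all unit vectors $v$, and $\lambda_{\min}(\Sigma^*)\geqslant1$.*

*Proof.* The noise gives the eigenvalue bound and has bounded moments, so consider the signal. Each coordinate that is not redrawn has $r$th moment at most $C$, by Lemma 3(i). Given the labels, the planting indicator and their absolute values, these coordinates have independent uniform signs. The inequalities of Khintchine and Minkowski bound their total contribution in $L_r$.

It remains to treat the selected star coordinates on the planting event. Planting at level $l(t)=l$ has probability at most $\epsilon\pi_l\alpha_l$, so the centre contributes at most $C$. The leaf amplitudes are at most $z_l^+=\max_{|j-l|\leqslant1}z_j$. By (5) and Lemma 3(i),

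$$
\sum_l\epsilon\pi_l\alpha_l(z_l^+)^r\leqslant C. \tag{11}
$$

Write the contribution of the leaves as

$$
\sum_ev_e\Big(Z_e\zeta_e-\frac{\zeta_0\tau_{l(e)}}{Z_0}\Big)
+\zeta_0\sum_ev_e\frac{\tau_{l(e)}-\bar\tau_l}{Z_0}
+\frac{\zeta_0\bar\tau_l}{Z_0}\sum_ev_e=T_1+T_2+T_3.
$$

Given the labels and $\zeta_0$, the summands of $T_1$ are independent and centred. Given $y_t$, those of $T_2$ are $R$-wise independent and centred, so their sum has the same $R$th moment as under independence. All these summands are bounded by $2|v_e|z_l^+$. The conditional $r$th moments of $T_1$ and $T_2$ are thus at most $C(z_l^+)^r$, and (11) applies.

For $T_3$, use $|\sum_ev_e|\leqslant M$. If $l=J/4$, then $|T_3|\leqslant Mz_{J/4}$, because $z_l$ is nonincreasing on $\mathcal L$. The second claim of Lemma 3(i) covers this level. At all other levels, (8) gives $|T_3|\leqslant M\kappa\epsilon^{1/r-1}$, since $Z_0\geqslant\epsilon^{-1/r}$ whenever $\bar\tau_l\ne0$. Planting has probability at most $\epsilon$, so Lemma 3(ii) completes the proof. □

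*Step* 4*: double counting.* Write $\tilde\sigma_{t,e}$ for the estimated entry whose row is the selected centre of the star of $t$ and whose column is its selected leaf $e$.

**Lemma 5.** *No estimator in case* I*, and no symmetric estimator in case* II*, satisfies*

$$
\max_{e\ni t}|\tilde\sigma_{t,e}-\sigma_t|\leqslant\frac{M\kappa}{20},\qquad
\Big|\frac1s\sum_{e\ni t}\tilde\sigma_{t,e}-\sigma_t\Big|\leqslant\frac\kappa{20} \tag{12}
$$

*with probability at least $1-p^{-1/4}$ under every $P_{t,S}$.*

*Proof.* Suppose that one does. Truncate its entries at $\pm M\kappa$, which preserves both (12) and symmetry.

For a vertex or edge $q$, let $U_q$ be the sum of $\log(1/\alpha_{l(q)})$ over the active observations. For an edge $e$, let $V_e$ be the corresponding sum of $\gamma_{l(e)}^2$. Their distributions are the same under all our laws. By Lemma 3(iii),

$$
E\exp\Big(\frac{U_q}{4r}\Big)\leqslant\Big(1+\lambda\sum_{l:x_l<1}x_l^{1/2}\Big)^n\leqslant p^{Cc_1},\qquad
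E\exp(V_e)\leqslant\Big(1+2\lambda\sum_lx_l\gamma_l^2\Big)^n\leqslant p^{Cc_1}.
$$

Fix $c_1$ so small that each $U_q$ and each $V_e$ exceeds $(\log p)/16$ with probability at most $p^{-c}$.

Under $P_{t,S}$, given the activity indicators and labels, all active observations are planted with probability $\exp(-U_t)$. Hence (12) fails under $Q_{t,S}$ with probability at most $p^{1/16-1/4}+p^{-c}$. Let $Q_t$ be the experiment in which $S$ is drawn uniformly, once, and the sample is then drawn from $Q_{t,S}$. Since the entries are bounded,

$$
\Big|\frac1s\sum_{e\ni t}E_{Q_t}(\tilde\sigma_{t,e})-\sigma_t\Big|\leqslant\frac\kappa{20}+CM\kappa p^{-c}. \tag{13}
$$

Now fix an edge $e$ at $t$. Define $Q_e$ like $Q_t$, but with only the centre and leaf $e$ redrawn. We claim that $\tilde\sigma_{t,e}$ has almost the same law in the two experiments.

Condition on the activity indicators and labels, and on the selections and all marks at these two sites. The other sites are then independent. At another leaf $e'$, one uniformly chosen column of marks has the planted law $F_1$, and the other $B-1$ columns have the background law $F_0$.

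In a single observation, a sign of mean $m$ has likelihood ratio with second moment $(1+m^2)/\alpha$ relative to a background mark of retention probability $\alpha$. Outside an event of probability $2sp^{-c}$, therefore, $\int(dF_1/dF_0)^2\,dF_0\leqslant p^{1/8}$ at every such leaf.

The likelihood ratio for a whole site is an average of $B$ independent copies of $dF_1/dF_0$. Its variance under the background law is at most $p^{1/8}/B$. Replacing the site's law by the background law thus costs at most $(p^{1/8}/B)^{1/2}\leqslant p^{-1/8}$ in total variation. Summing over the leaves gives

$$
|E_{Q_t}(\tilde\sigma_{t,e})-h_e|\leqslant CM\kappa sp^{-c},\qquad h_e=E_{Q_e}(\tilde\sigma_{t,e}). \tag{14}
$$

The number $h_e$ does not depend on which end of $e$ is called $t$. Indeed, given the labels, the two redrawn marks under $Q_e$ are uniform signs with correlation $\tau_{l(e)}/(Z_0Z_e)$, and this description is symmetric in the two sites. In case I both ends refer to the same matrix entry. In case II they refer to transposed entries, which agree because the estimator is symmetric.

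By (3), $M^3p^{-c}\to0$ as $M\to\infty$. Thus (13) and (14) yield

$$
\Big|\frac1s\sum_{e\ni t}h_e-\sigma_t\Big|<\frac\kappa{10}
$$

for every $t$. Averaging $s^{-1}\sum_{e\ni t}h_e$ over the even vertices, or over the odd vertices, gives the mean of $h_e$ over all edges. Hence $|\sigma_{\rm odd}-\sigma_{\rm even}|<\kappa/5$, contradicting (10). □

We can now finish the proof of Theorem 1. By Lemma 4, dividing the observations by a single constant puts every $P_{t,S}$ in $\mathcal P_r$, with smallest eigenvalue at least $c$. Let $w$ equal $1/M$ on the selected leaves and zero elsewhere, so that $\|w\|_2=1$ and $\|w\|_1=M$.

Apply (2) with $W=I_p$ and with $W=we_1^{\mathrm T}$. After rescaling, an estimator of accuracy $cM\kappa$ would satisfy (12) with probability at least $1-2/p$, contradicting Lemma 5. Finally, $M\kappa$ equals $M^{(r-2)/(r-1)}\lambda^{1-2/r}$ in case I and $M\beta^2\lambda^{1-2/r}$ in case II. □

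*Proof of Theorem* 2. We may take $M$ to be an integer. We use case III and keep only the $s+1$ selected coordinates of a star. Their joint law does not depend on $B$, so (3) is not needed.

Consider a block of $2s+1$ coordinates. Identify $2s$ of them with the vertices of a complete bipartite graph with $s$ even and $s$ odd vertices, and call the spare coordinate $v$. Define $P_t$ and $Q_t$ by giving $t$ and its neighbours the law, under $P_{\cdot,S}$ and $Q_{\cdot,S}$ respectively, of a selected star of the same parity. The other coordinates are independent standard normal variables.

Under $Q_t$, the law of the pair formed by the even and odd ends of an edge at $t$ does not depend on which end is $t$. For a symmetric pairwise estimator, (14) therefore holds with zero error. Inequality (13) uses only $U_t$, so it remains valid, and its error term is negligible when $p\geqslant M^C$. Double counting again shows that (12) cannot hold with probability $1-p^{-1/4}$ under every $P_t$.

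Let $w$ equal $1/M$ on the neighbours of $t$ and zero elsewhere. Let $P_t'$ be the law of $(I+e_vw^{\mathrm T})X$ with $X\sim P_t$. This changes only coordinate $v$, and column $v$ of the new precision matrix is $e_v-w$. Consider the laws $P_t'$ together with those obtained from them by keeping two coordinates and replacing the rest by independent standard normal variables. All have bounded $r$th moments in every direction and smallest eigenvalue at least $1/4$.

Suppose that, under each of these laws, $\|\tilde\Sigma\Omega^*-I\|_{\max}\leqslant\rho$ on the block with probability at least $1-p^{-1/2}$. For a two-coordinate law we have $\|\Sigma^*\|_1\leqslant C$ and

$$
\tilde\Sigma-\Sigma^*=(\tilde\Sigma\Omega^*-I)\Sigma^*,
$$

so the entry for that pair has error at most $C\rho$. Since the estimator is pairwise, the same is true under $P_t'$. Under $P_t'$ we also have

$$
(\tilde\Sigma\Omega^*-I)_{tv}=(\tilde\sigma_{tv}-\sigma^*_{tv})-\frac1M\sum_{e\ni t}(\tilde\sigma_{t,e}-\sigma_t).
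$$

If $\rho=cM\kappa$ with $c$ small, it follows that (12) holds under $P'_t$, and hence under $P_t$, with probability at least $1-(s+2)p^{-1/2}\geqslant1-p^{-1/4}$. This is a contradiction. Under one of the laws, the error on the block therefore exceeds $cM\kappa$ with probability greater than $p^{-1/2}$.

Choose such a law on each of $\lfloor p/(2s+1)\rfloor\geqslant p^{3/4}$ disjoint blocks, independently, and make any remaining coordinates standard normal. The precision matrix is block diagonal, and the diagonal blocks of $\tilde\Sigma\Omega^*-I_p$ are independent. All have error at most $cM\kappa$ with probability at most $\exp(-p^{1/4})$.

By Rosenthal's inequality, all unit projections of the product law have $L_r$ norm at most a constant $C_0$. Applying the argument to the estimator $C_0^2\tilde\Sigma(X_1/C_0,\ldots,X_n/C_0)$ gives the required law in $\mathcal P_r$. □

## 4. Discussion

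### 4·1. *Using an asymmetric pilot*

Columnwise $\ell_1$-minimization does not need a symmetric pilot. Let $\lambda_0=\lambda_{\min}(\Sigma^*)$, suppose that $\lambda_0\Omega^*\in\mathcal W_M$ has at most $k$ nonzero entries per column, and let $\tilde\Sigma$ have accuracy $\rho\leqslant\lambda_0/(8k)$. For each $v$, minimize $\|\omega\|_1$ subject to $\|\tilde\Sigma\omega-e_v\|_\infty\leqslant\rho/\lambda_0$.

The usual argument for the Dantzig selector (Bickel et al., 2009) applies. With probability at least $1-2/p$, the true columns are feasible and each column error $h$ satisfies

$$
\|h\|_1\leqslant2k^{1/2}\|h\|_2,\qquad \lambda_0\|h\|_2^2\leqslant2\rho\|h\|_1/\lambda_0+\rho\|h\|_1^2.
$$

Hence $\|h\|_1\leqslant16k\rho/\lambda_0^2$. We do not claim that this is minimax for estimating $\Omega^*$.

### 4·2. *The truncation hypothesis*

Let $r>4$. For well-conditioned laws in $\mathcal P_r$ with $\|\Omega^*\|_1=O(M)$, Proposition 1 gives Condition 3 of Avella-Medina et al. (2018) with no hypothesis on truncated covariances. The symmetric version does so for $M=O\{\Delta^{-(r-4)/(2r)}\}$. For the asymmetric version, the exponent is multiplied by $(r-1)/(r-2)$.

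For $4<r<6$, Lemma S10(iii) of their supplement verifies their truncation hypothesis for $M$ up to order $\Delta^{-(r-4)/4}$. Theorem 2 shows that every symmetric pairwise pilot can violate Condition 3 once $M\Delta^{(r-4)/(2r)}\to\infty$ and $p\geqslant M^C$. Between these two thresholds, control of the truncation bias therefore does not by itself imply Condition 3.

### 4·3. *Scope of the results*

We assume moments in every direction, which is more than the coordinatewise assumption of Avella-Medina et al. (2018). This strengthens the lower bounds and restricts the upper bounds.

Theorem 1 concerns guarantees valid for each fixed multiplier. It does not exclude a pilot that first estimates $\Omega^*$ and is then tailored to that estimate. For pairwise pilots, Theorem 2 needs no such qualification.

Two questions remain open. We do not know whether Theorem 1 holds when $p$ is only polynomial in $M$. For positive semidefinite estimators, our results give the exact rate under (3) when $r>4$, but for $r=4$ they place it only between $(M/\log M)\Delta^{1/2}$ and $M\Delta^{1/2}$.
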